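# Least squares with convex penalty and heavy-tailed errors: a sharp correlation threshold for bounded designs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the maximal correlation condition in sparsity oracle inequalities can be weakened when the errors are not Gaussian and any convex penalty is allowed. Fix the sparsity $s\ge2$, and let the errors be independent with density proportional to $(1+|t|)^{-1-\alpha}$, $\alpha>2$. On normalised designs with bounded entries whose maximal correlation is below $1/(2s-1)$ by a fixed margin, the Lasso has prediction error $O(\log p/n)$.

We construct bounded designs, with $p$ polynomial in $n$ and maximal correlation at most $1/(2s-1)+o(1)$, on which best subset selection still has this rate. On these designs, least squares with every deterministic convex penalty has worst-case error at least of order $n^{2/\alpha-1}$, and some penalty attains this order. The penalty may be non-separable and may depend on the design and on the noise law. The lower bound extends to data-driven tuning, with an arbitrarily small loss in the exponent and a larger polynomial $p$. For densities proportional to $e^{-|t|^r}$, $0<r\le1$, the corresponding order is $(\log n)^{2/r}/n$.

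## 1 Introduction

Penalised least squares estimators are a standard tool for the regression model
$$\mathbf Y=\mathbf f+\xi, \tag{1}$$
where $\mathbf f\in\mathbb R^n$ is a combination of at most $s$ columns of a matrix $\mathbb X\in\mathbb R^{n\times p}$. They have the form
$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\ \|\mathbf Y-\mathbb X\beta\|_n^2+\lambda F(\beta), \tag{2}$$
with $F$ convex and $\|u\|_n^2=\frac1n\sum_i u_i^2$. Under Gaussian noise, best subset selection has prediction error $O(s\log p/n)$ on every design [14]. The corresponding bounds for the Lasso require a compatibility condition [3, 4].

Abdillahi-Ali, Azzaoui, Guillin, Le Mailloux and Matsui [1] study (2) for noise satisfying a weak spectral gap inequality. Their two examples are the products of
$$d\mu_\alpha(t)=\tfrac\alpha2(1+|t|)^{-1-\alpha}dt\quad(\alpha>2),\qquad d\nu_r(t)\propto e^{-|t|^r}dt\quad(0<r<1).$$
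They bound the compatibility factor through the maximal correlation $\kappa$ between columns. Their Lasso bounds contain the factor $(1-2\sqrt{\kappa s})^{-2}$ and need $\kappa s<1/4$. Since (2) allows any convex $F$, one may hope that a better penalty would tolerate much larger correlations.

Earlier lower bounds leave this possibility open. Bellec [2] shows that compatibility is necessary for the Lasso, and Pathak and Ma [13] give designs on which the Lasso is suboptimal. The closest result is that of Zhang, Wainwright and Jordan [16], who prove a polynomial gap with best subset selection for all coordinate-separable penalties. Kelner, Koehler, Meka and Rohatgi [11] treat preconditioned Lasso programs. The bound in [15] concerns polynomial-time methods with sparse output and rests on a complexity assumption. Celentano and Montanari [6] treat a broad class of convex penalties, but compare limiting risks under Gaussian designs with $p$ proportional to $n$.

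The main result of this paper is an unconditional lower bound for all convex penalties. For fixed $s\ge2$, noise $\mu_\alpha$ and deterministic tuning, we obtain the following prediction errors on designs with bounded entries.

| Maximal correlation | Estimator | Error |
|---|---|---|
| below $\frac1{2s-1}$ by a fixed margin, any design | Lasso | $O(\log p/n)$ |
| at most $\frac1{2s-1}+o(1)$, our design | best subset selection | $O(\log n/n)$ |
| at most $\frac1{2s-1}+o(1)$, our design | best convex penalty | of order $n^{2/\alpha}/n$ |

To our knowledge, no gap polynomial in $n$ and $p$ was known between best subset selection and the whole class (2). For fixed $s$, best subset selection takes polynomial time, so the obstruction is not computational.

The construction starts from a family of spiky signals that the noise makes impossible to tell apart. To each signal we add a label, which is a point on a very large ellipse spanned by two flat vectors. Best subset selection reads the label. We show that there is a short arc of the ellipse on which a convex estimator cannot use it.

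Several ingredients are classical. The value $1/(2s-1)$ is the threshold for noiseless $\ell_1$ recovery [8, 10] and for stable recovery [5]. Our groups of columns extend the simplex example showing that this value is sharp. The difficulty of locating spikes in heavy-tailed noise is known from the sparse vector model [7]. That convexifying a finite model can spoil least squares was observed for aggregation in [12]. The new part is the construction of Section 2.2, together with Theorem 3.1.

## 2 Statement of the problem and preliminary results

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $|\cdot|_q$ for the $\ell_q$ norm. Let $\Sigma_s$ be the set of vectors with at most $s$ nonzero entries. A design is *normalised* if $\|\mathbb Xe_j\|_n=1$ for all $j$. Its maximal correlation is
$$\kappa=\max_{i\ne j}|\langle\mathbb Xe_i,\mathbb Xe_j\rangle|/n .$$
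The symbols $\mathbb P_\beta$ and $\mathbb E_\beta$ refer to (1) with $\mathbf f=\mathbb X\beta$. Best subset selection is
$$\tilde\beta\in\arg\min_{\beta\in\Sigma_s}\|\mathbf Y-\mathbb X\beta\|_n .$$

A *convex estimator* is a measurable map $y\mapsto\hat\beta(y)$ with the following property. There is a proper convex function $F:\mathbb R^p\to(-\infty,+\infty]$ such that, for every $y$, the vector $\hat\beta(y)$ solves (2) with data $y$ and some $\lambda=\lambda(y)>0$. The tuning is *deterministic* if $\lambda$ is constant, and *data-driven* in general.

The penalty $F$ may depend on $\mathbb X$, on $s$ and on the law of $\xi$, but not on $y$. Convex constraints are included, since $F$ may take the value $+\infty$.

### 2.1 Preliminary results

We use two standard facts. The second is a form of Nemirovski's inequality; see [9].

**Proposition 2.1.** *Let $\hat\beta$ solve (2) with data $y$, and let $\zeta=y-\mathbb X\hat\beta$. For every $\beta$,*
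$$\langle\zeta,\mathbb X\beta-\mathbb X\hat\beta\rangle\le\frac{n\lambda}2\big(F(\beta)-F(\hat\beta)\big). \tag{3}$$

*Proof.* Compare the objective at $\hat\beta$ and at $\hat\beta+t(\beta-\hat\beta)$, use the convexity of $F$, divide by $t$, and let $t\downarrow0$. □

**Proposition 2.2.** *Let the $\xi_i$ be independent and symmetric, with variances at most $\sigma^2$. If $x_1,\dots,x_K\in\mathbb R^n$ satisfy $|x_l|_\infty\le M/\sqrt n$, then*
$$\mathbb E\max_l\langle\xi,x_l\rangle^2\le2M^2\sigma^2\log(2eK).$$

*Proof.* Condition on the $|\xi_i|$. By Hoeffding's inequality, the maximum exceeds $tM^2\|\xi\|_n^2$ with probability at most $\min(1,2Ke^{-t/2})$. Integrate over $t>0$ and use $\mathbb E\|\xi\|_n^2\le\sigma^2$. □

### 2.2 Construction of the design

Fix $s\ge1$, $\rho>0$, $H\ge1$, and a set $W=\{w_1,\dots,w_m\}\subset\mathbb R^n$ with $|w_a|\le H\rho$ for all $a$. Let $N$ be the smallest odd integer such that
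$$N\ge160\sqrt n\,H^2m, \tag{4}$$
and put $p=smN$.

**Assumption 2.1.** $6400\,s^2\log(p+2)\le n$.

Set $\eta=2\sqrt{\log(p+2)/n}$, so that $2/\sqrt n\le\eta\le1/(40s)$. The columns come in groups of size $s$, indexed by $g=(j,a)\in\mathbb Z_N\times\{1,\dots,m\}$.

- **Atoms.** Choose $p+2$ vectors $u$, $v$ and $z_{g,i}$ ($1\le i\le s$) in $\{\pm n^{-1/2}\}^n$ whose pairwise inner products are at most $\eta$ in absolute value. They exist because, for independent random signs, each pair fails with probability at most $2e^{-n\eta^2/2}=2(p+2)^{-2}$.

- **Labels and signals.** Let $\ell(\varphi)=u\cos\varphi+v\sin\varphi$. The vectors $\ell,\ell',\ell''$ have norm at most $2$. For $g=(j,a)$ put
$$\Delta=\frac1{mN^2},\qquad R=\frac{4\sqrt nH\rho}{\Delta},\qquad \varphi_g=\frac{2\pi j}N+a\Delta,\qquad \mathbf f_g=R\,\ell(\varphi_g)+w_a .$$

- **Columns.** With $\bar z_g=s^{-1}\sum_iz_{g,i}$, define
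$$x_{g,i}=z_{g,i}-\bar z_g+\frac{\mathbf f_g}{R\sqrt{2s}} .$$
The columns of $\mathbb X$ are $\sqrt n\,x_{g,i}/|x_{g,i}|$.

Since $N$ is odd, $2\pi(j-j')/N$ is at distance at least $\pi/N$ from $\pi\mathbb Z$ when $j\ne j'$. Also $m\Delta=N^{-2}$. Hence, for $g\ne g'$, the difference $\varphi_g-\varphi_{g'}$ is at distance at least $\Delta$ from $\pi\mathbb Z$, and
$$|\sin(\varphi_g-\varphi_{g'})|\ge2\Delta/\pi. \tag{5}$$

**Lemma 2.1.** *Under Assumption 2.1, the following hold.*

1. *The design $\mathbb X$ is normalised, its entries are bounded by $8$, and $\kappa\le\frac1{2s-1}+80\eta$.*
2. *Every $\mathbf f_g$ belongs to $\mathbb X\Sigma_s$.*
3. *If $\xi$ is as in Proposition 2.2, then for an absolute constant $C$,*
$$\sup_{\beta\in\Sigma_s}\mathbb E_\beta\|\mathbb X(\tilde\beta-\beta)\|_n^2\le C\sigma^2\,\frac{s\log p}n .$$

*Proof.* 1. Suppose first that the atoms were orthonormal and all $w_a$ were zero. The Gram matrix of the $x_{g,i}$ would then have diagonal entries $1-\frac1{2s}$. Its other entries would be $-\frac1{2s}$ within a group and $\cos(\varphi_g-\varphi_{g'})/(2s)$ between groups.

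Each actual $x_{g,i}$ is a combination of atoms with coefficients of $\ell_1$ norm at most $3$, plus a vector of norm at most $H\rho/R\le1/(4\sqrt n)\le\eta/8$. So the actual Gram matrix differs from the one above by at most $10\eta\le1/4$ in each entry. It follows that $|x_{g,i}|\ge1/2$ and
$$\kappa\le\frac{\frac1{2s}+10\eta}{1-\frac1{2s}-10\eta}\le\frac1{2s-1}+80\eta .$$
Since $|x_{g,i}|_\infty\le4/\sqrt n$, the entries of $\mathbb X$ are bounded by $8$.

2. We have $\sum_ix_{g,i}=\sqrt{s/2}\;\mathbf f_g/R$.

3. Let $x=\sum\beta_{g,i}x_{g,i}$ with $\beta\in\Sigma_{2s}$. Let $\bar\beta_g$ be the mean of $\beta$ on group $g$, and put $b_g=\sqrt{s/2}\,\bar\beta_g$. Then $x=x'+x''$, where
$$x'=\sum_{g,i}(\beta_{g,i}-\bar\beta_g)z_{g,i}+\sum_gb_g\ell(\varphi_g),\qquad x''=\frac1R\sum_{g=(j,a)}b_gw_a .$$
Let $q$ be the vector of coefficients of the atoms in this expression for $x'$. It consists of the blocks $q_g=(\beta_{g,i}-\bar\beta_g)_i$ and the pair $q_0=\sum_gb_g(\cos\varphi_g,\sin\varphi_g)$.

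We first bound $|q|_1$. Let $n_g$ be the number of nonzero entries of $\beta$ in group $g$. If $n_g\le s/2$, then $|q_g|^2\ge|\beta_g|^2/2$, and so
$$|q_g|_1\le2|\beta_g|_1\le\sqrt{8n_g}\,|q_g| .$$
If $n_g>s/2$, the same final bound follows from $|q_g|_1\le\sqrt s\,|q_g|$. By Cauchy–Schwarz,
$$|q|_1^2\le(16s+2)|q|^2\le18s|q|^2. \tag{6}$$

Next we claim that
$$\sum_g|b_g|\le\pi|q|/\Delta. \tag{7}$$
Call a group full if $n_g=s$. If two groups $g,g'$ are full, then $\beta$ vanishes elsewhere. By (5), $|q_0|\ge(2\Delta/\pi)\max(|b_g|,|b_{g'}|)$, which gives (7).

Otherwise, at most one group is full. In each non-full group, some entry of $q_g$ equals $-\bar\beta_g$. These groups therefore contribute at most $\sqrt{s/2}\,|q|_1\le3s|q|$ to the sum in (7). The full group, if there is one, contributes at most $|q_0|+3s|q|$. The total is at most $7s|q|$, and $7s\le\pi/\Delta$ because $N\ge\sqrt n\ge80s$. This proves (7).

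From (7) we get $|x''|\le|q|/\sqrt n$. From (6) we get $|x'|^2\ge|q|^2-\eta|q|_1^2\ge|q|^2/2$. Thus $|x|\ge\frac23|q|$. Let $T$ be the largest absolute inner product of $\xi$ with an atom. Then
$$|\langle\xi,x\rangle|\le T|q|_1+|\xi||x''|\le\tfrac32\big(\sqrt{18s}\,T+\|\xi\|_n\big)|x| .$$

Now let $\beta^*\in\Sigma_s$ be the true parameter and take $x=\mathbb X(\tilde\beta-\beta^*)$. The definition of $\tilde\beta$ gives $|x|^2\le2\langle\xi,x\rangle$. Hence $|x|\le3(\sqrt{18s}\,T+\|\xi\|_n)$, and Proposition 2.2 completes the proof. □

## 3 Main result and lower bounds

We measure the difficulty of estimating a point of $W$, observed without its label, by
$$\Pi(W,t)=\sup_\psi\ \frac1m\sum_{a=1}^m\mathbb P\big(|\psi(w_a+\xi)-w_a|\le t\big),$$
where $\psi$ ranges over measurable maps from $\mathbb R^n$ to $\mathbb R^n$. The next theorem transfers this difficulty to every convex estimator. It holds for any noise law, including dependent ones.

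**Theorem 3.1.** *Suppose that Assumption 2.1 holds, and let $\mathbb X$ be the design of Section 2.2. For every convex estimator $\hat\beta$ there is $\beta\in\Sigma_s$ such that*
$$\mathbb P_\beta\Big(\|\mathbb X(\hat\beta-\beta)\|_n^2\le\frac{\rho^2}n\Big)\le L\,\Pi(W,4\rho)+\mathbb P(|\xi|>H\rho),$$
*where $L=1$ for deterministic tuning and $L=3H^2$ for data-driven tuning.*

*Proof.* **Step 1: an arc along which the residual is almost orthogonal to the label.** For $j\in\mathbb Z_N$ define
$$U_j=\{\beta:\ |\mathbb X\beta-\mathbf f_{(j,a)}|\le\rho\text{ for some }a\},\qquad F_j=\inf_{U_j}F\in[-\infty,+\infty].$$
Fix $j$ maximising $F_j$. Put $\varphi=2\pi j/N$, $\omega=2\pi/N$ and $D=R/N^2=4\sqrt nHm\rho$. For every $j'$ and every $\beta\in U_{j'}$,
$$|\mathbb X\beta-R\ell(2\pi j'/N)|\le\rho+H\rho+2D\le3D. \tag{8}$$

Suppose that $\hat\beta=\hat\beta(y)$ belongs to $U_j$, and let $\zeta=y-\mathbb X\hat\beta$. Then $F(\hat\beta)$ is finite and $F(\hat\beta)\ge F_j\ge F_{j\pm1}$. So for each $t>0$ there are $\beta_\pm\in U_{j\pm1}$ with $F(\beta_\pm)\le F(\hat\beta)+t$. Apply (3) to $\beta_\pm$, use (8), let $t\downarrow0$ and divide by $R$. This gives
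$$\langle\zeta,\ell(\varphi\pm\omega)-\ell(\varphi)\rangle\le6|\zeta|/N^2 .$$
Now $\ell(\varphi\pm\omega)-\ell(\varphi)=\pm\sin\omega\;\ell'(\varphi)-(1-\cos\omega)\ell(\varphi)$. Using both signs,
$$|\langle\zeta,\ell'(\varphi)\rangle|\le\Big(2\tan\frac\pi N+\frac6{N^2\sin\omega}\Big)|\zeta|\le\frac{19}{2N}|\zeta| ,$$
because $\tan(\pi/N)\le4/N\le\sin\omega$. Since $|\ell''|\le2$, we have $|\langle\zeta,\ell'\rangle|\le10|\zeta|/N$ throughout $[\varphi,\varphi+N^{-2}]$.

Write $\ell_a=R\ell(\varphi_{(j,a)})$. Integrating along this arc and using (4), we conclude that if $\hat\beta(y)\in U_j$ and $|\zeta|\le2H\rho$, then for all $a,a'$,
$$|\langle\zeta,\ell_a-\ell_{a'}\rangle|\le\frac{10D|\zeta|}N\le\frac{80\sqrt nH^2m}N\rho^2\le\frac{\rho^2}2. \tag{9}$$

**Step 2: few labels can succeed on the same unlabelled data.** Fix $x\in\mathbb R^n$. Put
$$\hat\beta_a=\hat\beta(\ell_a+x),\qquad \zeta_a=\ell_a+x-\mathbb X\hat\beta_a .$$
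Say that $a$ *accepts* $x$ if
$$|x-w_a|\le H\rho\quad\text{and}\quad|\mathbb X\hat\beta_a-\mathbf f_{(j,a)}|\le\rho .$$
In that case $\hat\beta_a\in U_j$ and $|\zeta_a-(x-w_a)|\le\rho$. Hence $|\zeta_a|\le2H\rho$, and (9) applies to $\zeta_a$. If both $a$ and $a'$ accept $x$, then
$$|w_a-w_{a'}|\le|\zeta_a-\zeta_{a'}|+2\rho,\qquad \mathbb X\hat\beta_a-\mathbb X\hat\beta_{a'}=\ell_a-\ell_{a'}-(\zeta_a-\zeta_{a'}). \tag{10}$$

Let $I(x)$ be a maximal set of accepting indices whose points $w_a$ are at mutual distances greater than $4\rho$. We show that $I(x)$ has at most $L$ elements.

*Case 1: deterministic tuning.* Let $a,a'$ accept $x$. Apply (3) to each of $\hat\beta_a,\hat\beta_{a'}$ with the other as competitor, and add. The penalty terms cancel, leaving
$$\langle\zeta_a-\zeta_{a'},\mathbb X\hat\beta_a-\mathbb X\hat\beta_{a'}\rangle\ge0 .$$
By (10) and (9),
$$|\zeta_a-\zeta_{a'}|^2\le\langle\zeta_a-\zeta_{a'},\ell_a-\ell_{a'}\rangle\le\rho^2 .$$
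Thus $|w_a-w_{a'}|\le3\rho$, and $I(x)$ has at most one element.

*Case 2: data-driven tuning.* Let $a\ne a'$ belong to $I(x)$, with $F(\hat\beta_{a'})\le F(\hat\beta_a)$. Whatever the value of $\lambda$, (3) gives $\langle\zeta_a,\mathbb X\hat\beta_{a'}-\mathbb X\hat\beta_a\rangle\le0$. By (10) and (9),
$$\langle\zeta_a,\zeta_a-\zeta_{a'}\rangle\le\rho^2/2\quad\text{and}\quad|\zeta_a-\zeta_{a'}|>2\rho .$$
Therefore
$$|\zeta_{a'}|^2-|\zeta_a|^2=|\zeta_a-\zeta_{a'}|^2-2\langle\zeta_a,\zeta_a-\zeta_{a'}\rangle>3\rho^2 .$$
Order $I(x)$ by nonincreasing values of $F(\hat\beta_a)$. The numbers $|\zeta_a|^2$ then increase by more than $3\rho^2$ at each step and stay in $[0,4H^2\rho^2]$. So $I(x)$ has at most $1+4H^2/3\le3H^2$ elements.

**Step 3: conclusion.** Choose $I(x)$ from the set of accepting indices by a fixed rule, so that it is measurable. Listing its points, and padding with zeros, defines measurable maps $\psi_1,\dots,\psi_{\lfloor L\rfloor}$. By maximality, if $a$ accepts $x$ then $|\psi_l(x)-w_a|\le4\rho$ for some $l$.

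When $\mathbf f=\mathbf f_{(j,a)}$, the data are $\mathbf Y=\ell_a+(w_a+\xi)$. If $|\xi|\le H\rho$ and $|\mathbb X\hat\beta(\mathbf Y)-\mathbf f|\le\rho$, then $a$ accepts $w_a+\xi$. A union bound over $l$ gives
$$\frac1m\sum_{a=1}^m\mathbb P\big(|\mathbb X\hat\beta(\mathbf f_{(j,a)}+\xi)-\mathbf f_{(j,a)}|\le\rho\big)\le L\,\Pi(W,4\rho)+\mathbb P(|\xi|>H\rho).$$
Some $a$ satisfies this bound, and $\mathbf f_{(j,a)}\in\mathbb X\Sigma_s$ by Lemma 2.1. □

## 4 Application to special distributions and to the Lasso

### 4.1 The heavy-tailed and sub-exponential examples

Let the $\xi_i$ be independent with a positive density $h$. Fix $1\le k\le n$, and take $k$ disjoint blocks of $d=\lfloor n/k\rfloor$ coordinates. Let $A>0$ and let $\mathcal A\subset[A,2A]$ be finite and nonempty. Let $W$ consist of all vectors with exactly one nonzero entry in each block, taken from $\mathcal A$, and no other nonzero entry. Put
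$$\Lambda=\sup_{t\in\mathbb R}\ \frac1{|\mathcal A|}\sum_{b\in\mathcal A}\frac{h(t-b)}{h(t)} .$$

**Lemma 4.1.** *If $\Lambda\le d$, then $\Pi(W,A\sqrt k/2)\le(4\Lambda/d)^{k/2}$.*

*Proof.* Let $w$ be uniform on $W$ and independent of $\xi$. In each block, guess the position of the spike to be that of the largest coordinate of $\psi(w+\xi)$. A wrong guess contributes at least $A^2/2$ to $|\psi-w|^2$. So $|\psi-w|\le A\sqrt k/2$ implies that the guesses are correct on some set $J$ of $\lceil k/2\rceil$ blocks.

Fix $J$. Condition on $w$ outside $J$ and on the positions of the spikes in $J$. The conditional density of $w+\xi$ is at most $\Lambda^{|J|}$ times the density obtained by deleting these spikes, and the latter does not depend on their positions. The $d^{|J|}$ possible guesses define disjoint events. Averaging over the positions, all guesses in $J$ are correct with probability at most $(\Lambda/d)^{|J|}$. There are at most $2^k$ sets $J$. □

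We now bound $\Lambda$ for the two examples of [1].

- **The heavy-tailed example $\mu_\alpha$.** Let $A\ge1$ be an integer and $\mathcal A=\{A,\dots,2A-1\}$. Since $h$ is symmetric and unimodal,
$$\sum_{b\in\mathbb Z}h(t-b)\le1+2h(0)=1+\alpha .$$
For $|t|\le4A$ we have $h(t)\ge\frac\alpha2(5A)^{-1-\alpha}$. For $|t|>4A$ and $b\in\mathcal A$ we have $h(t-b)\le2^{1+\alpha}h(t)$. Hence
$$\Lambda\le3\cdot5^{1+\alpha}A^\alpha .$$
In this case we set $Q(x)=x^{2/\alpha}$.

- **The sub-exponential example $\nu_r$.** We also allow $r=1$. Take $\mathcal A=\{A\}$. Since $|t|^r\le|t-A|^r+A^r$, we have $\Lambda\le e^{A^r}$. In this case we set $Q(x)=(\log x)^{2/r}$.

**Theorem 4.1.** *Let $\xi$ have law $\mu_\alpha^{\otimes n}$ with $\alpha>2$, or $\nu_r^{\otimes n}$ with $0<r\le1$. There are $c,C>0$, depending only on $\alpha$ or $r$, with the following property. Let $s\ge1$ and $1\le k\le n$ be integers, and put $K=k\log(en/k)$. Choose one of the two kinds of tuning and set*
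$$B=\frac nk\quad\text{(deterministic)},\qquad B=\frac{n^{1-2/k}}k\quad\text{(data-driven)}.$$
*Assume $B\ge C$ and $Cs^2K\le n$. Then there is a normalised design with entries bounded by $8$ and*
$$p\le Cs\,n^{3/2}(n/k)^{4k},\qquad\kappa\le\frac1{2s-1}+C\sqrt{K/n},$$
*on which the following hold.*

1. *Best subset selection satisfies*
$$\sup_{\beta\in\Sigma_s}\mathbb E_\beta\|\mathbb X(\tilde\beta-\beta)\|_n^2\le C\,\frac{sK}n .$$
2. *For every convex estimator with the chosen kind of tuning, there is $\beta\in\Sigma_s$ such that*
$$\mathbb P_\beta\Big(\|\mathbb X(\hat\beta-\beta)\|_n^2\ge c\,\frac{k\,Q(B)}n\Big)\ge\frac9{10}.$$

*Proof.* Let $\sigma^2=\mathbb E\xi_1^2$, $C_0=\max(16,40\sigma)$ and $H=C_0\sqrt n$. Define $c_1$ by $3C_0^2\sqrt{8c_1}=1/20$.

If $B$ exceeds a large enough constant, the bounds on $\Lambda$ above allow a choice of $A\ge1$ with
$$\Lambda\le c_1B,\qquad A^2\ge c'Q(B),\qquad|\mathcal A|\le n/k ,$$
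where $c'>0$ depends only on $\alpha$ or $r$. Put $\rho=A\sqrt k/8$. Every $w\in W$ satisfies $|w|\le16\rho\le H\rho$, and $m=(d|\mathcal A|)^k\le(n/k)^{2k}$.

Apply the construction of Section 2.2. Formula (4) gives the stated bound on $p$. Since $s\le n$ and $K\ge\log(en)$, the quantity $\log(p+2)$ is at most a constant times $K$. So Assumption 2.1 holds when $C$ is large enough. Lemma 2.1 then gives the properties of the design and assertion 1.

For assertion 2, Markov's inequality and $\rho\ge1/8$ give
$$\mathbb P(|\xi|>H\rho)\le64\sigma^2/C_0^2\le1/20 .$$
Since $d\ge n/(2k)$, Lemma 4.1 gives $\Pi(W,4\rho)\le\sqrt{8c_1}$ in the deterministic case and $\Pi(W,4\rho)\le\sqrt{8c_1}/n$ in the data-driven case. In both cases $L\,\Pi(W,4\rho)\le1/20$. Theorem 3.1 now applies, with $\rho^2=kA^2/64$. □

### 4.2 The Lasso below the threshold

The converse follows the usual oracle inequality argument [1, 3], with a sharper use of the maximal correlation. Put
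$$\delta=1-(2s-1)\kappa,\qquad\theta=1-(s-1)\kappa .$$
Then $\theta-s\kappa=\delta$ and $\theta+s\kappa=1+\kappa$. In particular, $\theta\ge1/2$ when $\delta>0$.

**Proposition 4.1.** *Let $\mathbb X$ be normalised with $\delta>0$. Let $\hat\beta$ minimise $\|\mathbf Y-\mathbb X\beta\|_n^2+\lambda|\beta|_1$ over a closed convex set $\mathbb B$, where $\lambda\ge4\tau/\delta$ and $\tau>0$. On the event $|\mathbb X^T\xi|_\infty/n\le\tau$,*
$$\|\mathbb X\hat\beta-\mathbf f\|_n^2\le\inf_{\beta\in\mathbb B\cap\Sigma_s}\|\mathbb X\beta-\mathbf f\|_n^2+\frac98\lambda^2s .$$

*Proof.* Fix $\beta\in\mathbb B\cap\Sigma_s$ with support $S$. Put $u=\hat\beta-\beta$, $a=|u_S|_1$ and $b=|u_{S^c}|_1$. First,
$$\|\mathbb Xu_S\|_n^2\ge(1+\kappa)|u_S|^2-\kappa a^2\ge\theta a^2/s .$$
If $a>0$, taking the inner product of $\mathbb Xu$ with $\mathbb Xu_S$ gives
$$\|\mathbb Xu\|_n\ge\|\mathbb Xu_S\|_n-\frac{\kappa ab}{\|\mathbb Xu_S\|_n}\ge\sqrt{\frac\theta s}\Big(a-\frac{s\kappa}\theta b\Big). \tag{11}$$
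The final bound is trivial if $a=0$.

By (3) and the triangle inequality,
$$\|\mathbb X\hat\beta-\mathbf f\|_n^2-\|\mathbb X\beta-\mathbf f\|_n^2\le(\lambda+2\tau)a-(\lambda-2\tau)b-\|\mathbb Xu\|_n^2 .$$
Since $\lambda\delta\ge2\tau(1+\kappa)$, we have $(\lambda-2\tau)\theta\ge(\lambda+2\tau)s\kappa$. By (11), the right-hand side is therefore at most
$$(\lambda+2\tau)\sqrt{s/\theta}\,\|\mathbb Xu\|_n-\|\mathbb Xu\|_n^2\le\frac{(\lambda+2\tau)^2s}{4\theta}\le\frac98\lambda^2s .\qquad\square$$

Suppose now that the entries of $\mathbb X$ are bounded by $M$ and that $\xi$ is as in Proposition 2.2. For $0<\epsilon<1$, take $\tau^2=2M^2\sigma^2\log(2ep)/(\epsilon n)$ and $\lambda=4\tau/\delta$. By Markov's inequality, with probability at least $1-\epsilon$ the Lasso satisfies
$$\|\mathbb X\hat\beta-\mathbf f\|_n^2\le\min_{\beta\in\Sigma_s}\|\mathbb X\beta-\mathbf f\|_n^2+\frac{36M^2\sigma^2\,s\log(2ep)}{\epsilon\,\big(1-(2s-1)\kappa\big)^2\,n}. \tag{12}$$

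The next example shows that the dependence on $\delta$ in Proposition 4.1 has the right exponent. Its design is not required to have bounded entries.

**Proposition 4.2.** *Let the errors be i.i.d., symmetric and not identically zero, with finite variance. Let $s\ge2$, $n\ge2s$ and $0<\delta\le1$. There is a normalised $n\times n$ design with $\kappa=(1-\delta)/(2s-1)$ on which the Lasso, for every deterministic $\lambda>0$, satisfies*
$$\sup_{\beta\in\Sigma_s}\mathbb E_\beta\|\mathbb X(\hat\beta-\beta)\|_n^2\ge c\min\Big(1,\frac s{\delta^2n}\Big).$$
*The constant $c>0$ depends only on the law of $\xi_1$.*

*Proof.* Take unit vectors $x_1,\dots,x_s$ in $\mathrm{span}(e_1,\dots,e_s)$ with mutual inner products $-\kappa$. Their sum $v$ satisfies $\langle v,x_i\rangle=\theta$ and $|v|^2=s\theta$. For $j>s$ put
$$x_j=\frac\kappa\theta v+b\,e_j,\qquad b=\Big(1-\frac{\kappa^2s}\theta\Big)^{1/2} .$$
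Since $\kappa^2s/\theta\le\kappa\le1/3$, we have $b^2\ge2/3$. The design with columns $\sqrt n\,x_j$ is invertible and has maximal correlation $\kappa$.

Let $\beta=t(e_1+\dots+e_s)$ and $\lambda'=\sqrt n\lambda/2$. The Lasso residual $\zeta$ satisfies $|\langle x_j,\zeta\rangle|\le\lambda'$ for all $j$. So, for fixed $\xi$, the vector $\hat\beta-\beta=\mathbb X^{-1}(\xi-\zeta)$ stays bounded as $t\to\infty$. For large $t$ we thus have $\hat\beta_i>0$ and $\langle x_i,\zeta\rangle=\lambda'$ for all $i\le s$.

It follows that $\langle v,\zeta\rangle=s\lambda'$ and, for $j>s$, that $\zeta_j\le\lambda'\delta/(\theta b)\le3\lambda'\delta$. Hence
$$|\xi-\zeta|^2\ge\frac{(\langle v,\xi\rangle-s\lambda')^2}{s\theta}+\sum_{j>s}(\xi_j-3\lambda'\delta)_+^2 .$$
By Fatou's lemma, $n$ times the worst-case risk is at least
$$s\lambda'^2+\frac n2\,\mathbb E(\xi_1-3\lambda'\delta)_+^2 .$$
Choose $t_0>0$ with $\mathbb P(\xi_1>t_0)>0$. If $3\lambda'\delta\le t_0$, the second term is at least a constant times $n$. Otherwise the first is at least $st_0^2/(9\delta^2)$. □

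### 4.3 The threshold

**Corollary 4.1.** *Fix $s\ge2$, $\kappa_0>0$ and one of the noise laws of Theorem 4.1. Call a design admissible if it is normalised, has entries bounded by $8$, and has $\kappa\le\kappa_0$. Below, "error" means $\|\mathbb X(\hat\beta-\beta)\|_n^2$, and constants may depend on $s$, $\kappa_0$ and $\alpha$ or $r$.*

1. *Suppose $\kappa_0<1/(2s-1)$. On every admissible design, the Lasso with a suitable deterministic $\lambda$ has, for every $\beta\in\Sigma_s$, error at most $C\log(2p)/n$ with probability at least $9/10$.*

2. *Suppose $\kappa_0>1/(2s-1)$ and $n$ is large. There is an admissible design with $p\le Cn^{11/2}$ on which:*
   - *(a) best subset selection has expected error at most $C\log n/n$ for every $\beta\in\Sigma_s$;*
   - *(b) every convex estimator with deterministic tuning has, for some $\beta\in\Sigma_s$, error at least $cQ(n)/n$ with probability at least $9/10$;*
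   - *(c) some convex estimator with deterministic tuning has, for every $\beta\in\Sigma_s$, error at most $CQ(n)/n$ with probability at least $9/10$.*

3. *Suppose $\kappa_0>1/(2s-1)$, $0<\epsilon<1$ and $n$ is large. There is an admissible design with $p\le n^{C}$ on which (a) holds, and (b) holds for data-driven tuning with $Q(n^{1-\epsilon})$ in place of $Q(n)$. Here the constants also depend on $\epsilon$.*

*Proof.* Assertion 1 follows from (12). Assertions 2(a) and 2(b) are Theorem 4.1 with $k=1$. Assertion 3 is Theorem 4.1 with a fixed $k>2/\epsilon$.

For 2(c), let $\mathbb D$ be the matrix whose columns are $\sqrt n$ times the atoms and $\sqrt n$ times $e_1,\dots,e_n$. It is normalised, and its maximal correlation is at most $\eta=o(1)$. When $k=1$, each column of $\mathbb X$ is a combination of at most $s+3$ columns of $\mathbb D$. Take the seminorm
$$F(\beta)=\min\{|\gamma|_1:\ \mathbb D\gamma=\mathbb X\beta\}.$$
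The resulting estimator has the same fitted values as the Lasso for $\mathbb D$ over the subspace $\mathbb B=\{\gamma:\mathbb D\gamma\in\operatorname{range}\mathbb X\}$.

By Proposition 2.2 for the atoms and a union bound for $|\xi|_\infty$, we have $|\mathbb D^T\xi|_\infty/n\le C\sqrt{Q(n)/n}$ with probability at least $9/10$. Apply Proposition 4.1 to $\mathbb D$ with sparsity $s(s+3)$, for which $\delta\ge1/2$ once $n$ is large. □

## Conclusion

The condition $\kappa s<1/4$ of [1] can be relaxed to $(2s-1)\kappa<1$. With a fixed margin in this condition and a bounded design, the Lasso has the Gaussian rate at any fixed confidence level under both noise laws of [1]. For fixed $s$, no convex penalty extends this guarantee to a larger constant, even on designs where best subset selection keeps the Gaussian rate. The loss is a power of $n$ for $\mu_\alpha$ and a power of $\log n$ for $\nu_r$.

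The lower bound concerns the squared loss and penalties that depend on the response only through $\lambda$. It does not cover robust losses, reweighted penalties or refitting. The hard signals are large, with amplitude polynomial in $p$. When $s$ grows, Theorem 4.1 with $k=1$ gives a gap at correlation $(1+o(1))/(2s-1)$ provided that $s\log n=o(Q(n))$ and $s^2\log n=o(n)$. Larger sparsities remain open.
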